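# On the relaxation time of critical convolutional recurrent networks under weak broadband Gaussian input

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how a weak broadband input sets the timescale and lengthscale of a convolutional recurrent network with a unitary kernel and the sigmoid $z/\sqrt{1+|z|^2}$. The kernel is fixed, exponentially localized, and not a phase times a shift. The input is stationary and Gaussian, with amplitude $\sigma$, correlations of finite range, and power $P>0$ on the dispersion surface of the kernel. We prove that, as $\sigma\to0$, the largest Lyapunov exponent is $-(1+o(1))\sqrt{P/2}$, and that all but a vanishing fraction of the exponents have the same asymptotic value. Every initial state is forgotten at this rate. Infinitesimal probes propagate, to leading order in mean square, as in a linear network with leak $\sqrt{P/2}$. The attenuation length is at most $(1+o(1))\,v\sqrt{2/P}$, where $v$ is the largest group velocity. The estimates hold in every dimension, uniformly over layers of side at least $\sigma^{-\beta}$, for any fixed $\beta>0$. They also hold for real orthogonal networks with $\tanh$ units.

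## I. Background

A critical network has no timescale or lengthscale of its own, and acquires both from its input. This makes criticality a candidate explanation for the contrast-dependent range of lateral interactions in visual cortex [1], and a mechanism for routing signals without changing synapses [2].

Chandra and Magnasco [3] studied the effect in the convolutional unitary networks of [4]. For a constant or resonant periodic input of amplitude $I$, they obtained the cubic-root response of a Hopf oscillator [5] and a relaxation time of order $I^{-2/3}$. They described the attenuation of a probe wave by replacing the slope of the activation function with one effective number. They also remarked that a general theory of input-dependent scales is missing.

With a broadband input there is no fixed point to expand around. The slope fluctuates in space and time, and is generated by the same dynamics that carries the perturbation. A perturbation might survive by traveling where the activity happens to be small, and a large layer contains many quiet places. We prove that for weak Gaussian inputs of finite range and dispersive kernels this gains nothing at leading order. The relaxation time is asymptotically
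$$
\tau=\sqrt{2/P},
$$
where $P$, assumed positive, is the input power that resonates with the free waves of the network.

This value is easy to guess from a Gaussian closure. For white input it agrees with the mean-field prediction for dense random networks at unit gain [6]. Recent work on random networks treats their weak-noise scaling, linear equivalents and Lyapunov spectra [7,8]. Concentration of Jacobian singular values, called dynamical isometry, is known for deep networks with independent random orthogonal layers [9]. Those theories average over the weights. Here one deterministic local kernel is reused at every step, so the averaging must come from the dynamics.

For deterministic critical weights, Mayer [10] proved that initial states are forgotten, but did not determine the input-dependent rate. Gess and Tsatsoulis [11] obtained small-noise upper bounds on the top Lyapunov exponent of gradient systems on a fixed interval, using their explicit invariant measure. Weakly forced dispersive equations have been treated by resonant averaging on fixed domains [12] and, with linear damping, by kinetic theory [13]. We know of no earlier result giving the sharp relaxation rate of a driven nonlinear critical network with fixed local weights, uniformly in its size.

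## II. The Model

The layer is $\Lambda=(\mathbb Z/N\mathbb Z)^d$. Its state lies in $\mathbb D=\{Z\in\mathbb C^\Lambda:|Z(x)|\le1\text{ for all }x\}$ and evolves by
$$
Z_{n+1}=\phi(U\otimes Z_n+I_n),\qquad \phi(z)=\frac{z}{\sqrt{1+|z|^2}}. \tag{1}
$$
Here $\otimes$ is convolution and $\phi$ acts site by site. Kernels are given on $\mathbb Z^d$ and periodized on $\Lambda$.

**The kernel.** We assume that $C_U=\sum_x|U(x)|e^{\mu|x|}<\infty$ for some $\mu>0$, and that $U$ is unitary:
$$
\tilde U(k)=\sum_xU(x)e^{-ik\cdot x}=e^{i\omega(k)},\qquad \omega:\mathbb R^d\to\mathbb R .
$$
The dispersion relation $\omega$ is then real analytic. We assume that $U$ is *dispersive*, meaning that $\omega$ is not affine. This excludes only a phase times a lattice shift. Every convolutional exponential $e_\otimes^A$ of a finitely supported anti-Hermitian kernel is allowed, unless $A$ is supported at the origin alone. Put $v=\max|\nabla\omega|$.

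**The input.** Let $\xi_n(x)$ be independent circular complex Gaussians with $\mathbb E|\xi_n(x)|^2=1$. For finitely supported kernels $F_0,\dots,F_m$, set
$$
I_n=\sigma\sum_{j=0}^mF_j\otimes\xi_{n-j}.
$$
The *resonant power* $P$ is the power spectrum of the input averaged over the dispersion surface:
$$
P=\sigma^2S,\qquad S=\int_{[0,2\pi]^d}\Big|\sum_j\tilde F_j(k)e^{-ij\omega(k)}\Big|^2\frac{dk}{(2\pi)^d},\qquad \nu=\sqrt{P/2}. \tag{2}
$$
We assume $S>0$. For white noise $I_n=\sigma\xi_n$, we have $\nu=\sigma/\sqrt2$.

**The size.** We fix $\beta>0$ and assume $N\ge\sigma^{-\beta}$. Without loss of generality $\beta\le1$.

### A. Notation

We omit $\otimes$, so $U^n$ is a convolutional power. We identify $\mathbb C$ with $\mathbb R^2$ and write $\langle u,w\rangle=\operatorname{Re}\sum_x\overline{u(x)}w(x)$. The symbol $\|\cdot\|$ is the Euclidean norm or its operator norm, and $\|\cdot\|_1,\|\cdot\|_\infty$ are the usual norms of arrays. Inequalities between symmetric operators refer to their quadratic forms. On $\Lambda$, $|x|$ is the periodic Euclidean distance to $0$.

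For a random layer $u$, we put $\|u\|_{\rm rms}=(\mathbb E\|u\|^2)^{1/2}$. If its law is translation invariant, we also put $\|u\|_{L^p}=(\mathbb E|u(0)|^p)^{1/p}$. Then $\|u\|_{L^2}=N^{-d/2}\|u\|_{\rm rms}$, so $U$ preserves this norm.

Positive constants $C,c$ may change from line to line. They depend only on $d,U,(F_j),\beta$, and $\sigma$ is always small in terms of these data.

The argument of the activation function, $X_n=UZ_n+I_n$, obeys
$$
X_{n+1}=U\phi(X_n)+I_{n+1}. \tag{3}
$$
With $\phi'$ the real $2\times2$ derivative, the Jacobian is
$$
J_{s,t}=\frac{\partial Z_t}{\partial Z_s}=\phi'(X_{t-1})U\cdots\phi'(X_s)U .
$$
We measure the influence of one site on another in the worst case over initial states:
$$
G_{s,t}(x,y)=\max_{Z_s\in\mathbb D}\|J_{s,t}(x,y)\|,\qquad g_n(x)=\big(\mathbb E\,G_{0,n}(x,0)^2\big)^{1/2}.
$$
The maximum is inside the expectation, so the initial state may be chosen with knowledge of the input. Since $\mathbb D$ is convex, any two trajectories with the same input satisfy
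$$
|Z_t(x)-Z'_t(x)|\le2\sum_yG_{s,t}(x,y). \tag{4}
$$

We use Wick's formula and two other standard Gaussian facts [14]. First, for each $p<\infty$, the $L^p$ norm of a Gaussian polynomial of degree at most three is at most $C_p$ times its $L^2$ norm. Second, a $b$-Lipschitz function $f$ of independent standard Gaussians satisfies
$$
\Pr(|f-\mathbb Ef|>s)\le2e^{-s^2/(2b^2)},\qquad \|f-\mathbb Ef\|_{L^p}\le Cb\sqrt p . \tag{5}
$$

## III. Basic analysis

### A. The slope of the activation function

Put $\psi(z)=z-\phi(z)$ and $B(z)=1-\phi'(z)$. The matrix $\phi'(z)$ is symmetric, with radial eigenvalue $(1+|z|^2)^{-3/2}$ and angular eigenvalue $(1+|z|^2)^{-1/2}$. Hence, for all $z$,
$$
\begin{gathered}
c\min(1,|z|^2)\le B(z)\le\min(1,\tfrac32|z|^2),\\
\psi(z)=\tfrac12|z|^2z+O(|z|^5),\qquad B(z)=Q(z)+O(|z|^4),
\end{gathered} \tag{6}
$$
where
$$
Q(z)=\tfrac12|z|^2+zz^\top=\tfrac43\sum_{\zeta^3=1}\langle\zeta,z\rangle^2\,\zeta\zeta^\top\le\tfrac32|z|^2. \tag{7}
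$$
In particular the dynamics never increases Euclidean distances.

Let $B(z,z')$ be the average of $B$ over the segment from $z$ to $z'$. Then
$$
\phi(z')-\phi(z)=(1-B(z,z'))(z'-z),\qquad c\min(1,|z|^2)\le B(z,z')\le1 . \tag{8}
$$
Indeed, the modulus is at least $|z|/2$ on the quarter of the segment next to the endpoint of larger modulus. The lower bound does not involve $z'$, so one sufficiently active trajectory can attract all the others.

### B. Dispersion

Let $|U|^n$ be the $n$-fold convolution of the kernel $|U(x)|$. Both on $\mathbb Z^d$ and on $\Lambda$, the triangle inequality gives
$$
\sum_x|U|^n(x)e^{\mu|x|}\le C_U^n . \tag{9}
$$
This is a light cone for the network, since $G_{s,s+n}(x,y)\le|U|^n(x-y)$. Combined with $|U^n(x)|\le1$, it also gives $\|U^n\|_1\le C(1+|n|)^d$.

**Lemma 1.** *There is $a\in(0,\frac12]$ such that, for $|n|\le\sqrt N$, $1\le K\le\sqrt N$ and every layer $w$,*
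$$
\|U^n\|_\infty\le C(1+|n|)^{-a},\qquad \frac1K\sum_{j=0}^{K-1}\|U^jw\|_\infty^2\le CK^{-a}\|w\|^2 .
$$

*Proof.* On $\mathbb Z^d$, $U^n(x)=(2\pi)^{-d}\int e^{i(n\omega(k)+k\cdot x)}dk$. Since $\omega$ is analytic and not affine, each $k$ has a neighborhood on which some directional derivative of some order $\ell\ge2$ is bounded away from zero. The term $k\cdot x$ does not affect that derivative.

Van der Corput's lemma [15] states that if $\ell\ge2$ and $|\Phi^{(\ell)}|\ge1$ on an interval, then
$$
\Big|\int e^{i\lambda\Phi}\chi\Big|\le C_\ell|\lambda|^{-1/\ell}\Big(\sup|\chi|+\int|\chi'|\Big).
$$
Apply it along lines, after a finite partition of unity. This proves the first bound on $\mathbb Z^d$. By (9), periodization adds at most $C_U^{|n|}e^{-\mu N/2}\le Ce^{-cN}$.

For the second bound, let $x_j$ maximize $|U^jw(x)|$. The complex Gram matrix of the vectors $U^{-j}\delta_{x_j}$ has entries bounded by $C(1+|j-j'|)^{-a}$. Its norm is therefore at most $CK^{1-a}$, which gives the claim. ∎

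### C. The Gaussian field

If the activity is Gaussian with variance $\nu$, then $Q$ has mean $\nu$. A linear network with leak $\nu$ in turn has variance about $P/(2\nu)$. Equating the two variances gives the value of $\nu$ in (2). We now construct the corresponding field.

Let $F=\sum_jU^{-j}F_j$, and let $S_N$ be the sum of $|F(x)|^2$ over $\Lambda$. This is a Riemann sum for the analytic periodic integrand in (2), so $S_N=S+O(e^{-cN})$. Define
$$
r=\Big(1-\frac{\sigma^2S_N}{\nu}\Big)^{1/2}=1-\nu+O(\nu^2),\qquad W_n=\sigma\sum_{j\ge0}r^jU^jF\xi_{n-j}. \tag{10}
$$
Thus $W_{n+1}=rUW_n+\sigma F\xi_{n+1}$. The field $W$ is circular Gaussian, with covariance
$$
\mathbb E\,W_n(x)\overline{W_{n'}(x')}=\nu r^{|n-n'|}\rho_{n-n'}(x-x'),\qquad \rho_n=U^nFF^\dagger/S_N .
$$
We have $\rho_0(0)=1$, $|\rho_n(x)|\le1$ and $\sum_x|\rho_n(x)|^2\le C$.

Put $H(z)=\frac12(|z|^2-2\nu)z$, so that
$$
\psi(z)=\nu z+H(z)+O(|z|^5). \tag{11}
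$$
Both $H$ and the fluctuating part of $Q$ average out along free waves.

**Lemma 2.** *Let $1\le K\le\sqrt N$, and let $w_n$ be either $W_{t+n}$ or $U^nW_t$. For deterministic layers with $\|u_n\|\le1$,*
$$
\Big\|\frac1K\sum_{n=0}^{K-1}U^{-n}(Q(w_n)-\nu)u_n\Big\|_{\rm rms}\le C\nu K^{-a/2},
$$
$$
\Big\|\frac1K\sum_{n=0}^{K-1}U^{-n}H(w_n)\Big\|_{L^2}\le C\nu^{3/2}K^{-a/2}.
$$

*Proof.* The components of $Q-\nu$ and $H$ are Wick polynomials of degrees two and three. By Wick's formula, their covariances between $(n,x)$ and $(n',x')$ are bounded by $C\nu^2|\rho_{n-n'}(x-x')|^2$ and $C\nu^3|\rho_{n-n'}(x-x')|^3$, respectively.

Expand the square of the first norm. Apart from the factor $K^{-2}$, its $(n,n')$ term is at most
$$
C\nu^2\|U^{n-n'}\|_\infty\sum_{x,x'}|u_n(x)|\,|\rho_{n-n'}(x-x')|^2\,|u_{n'}(x')|\le C\nu^2(1+|n-n'|)^{-a},
$$
by Young's inequality and Lemma 1. For the second norm, the corresponding term is at most $C\nu^3\|U^{n-n'}\|_\infty\sum_x|\rho_{n-n'}(x)|^3$. Summing over $n,n'$ proves both bounds. ∎

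### D. A one-sided bound on random damping

Lemma 2 concerns perturbations chosen independently of the activity. The slowest perturbation is not of this kind, and the distinction matters. For example,
$$
\mathbb E\langle W_0,Q(W_0)W_0\rangle=3\nu\,\mathbb E\|W_0\|^2,
$$
so a perturbation proportional to the activity is damped three times faster than a typical one. We need to exclude exceptions on the slow side only.

For sums of independent positive matrices, such one-sided estimates are due to Oliveira and to Tropp [16], among others. Our summands are dependent, and we use Gaussian integration by parts.

**Lemma 3.** *Let $\mathbf g$ be a standard real Gaussian vector. Let $\mathcal M=\sum_j\langle a_j,\mathbf g\rangle^2\Pi_j$ be a finite sum, with deterministic vectors $a_j$ and deterministic real symmetric $D\times D$ matrices $\Pi_j\ge0$. Suppose that, for an integer $p\ge1$,*
$$
\mathbb E\mathcal M=1,\qquad \|\mathbb E(\mathcal M-1)^2\|\le\kappa^2,\qquad \mathbb E\|\mathcal M\|^{2p+1}\le\Gamma^{2p+1}.
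$$
*If $0<\vartheta\le1$ and $\vartheta\ge18p\kappa$, then*
$$
\Pr\big(\lambda_{\min}(\mathcal M)\le1-\vartheta\big)\le8D\Gamma\vartheta^{-1}e^{-p\vartheta/\Gamma}.
$$

*Proof.* Write $\Theta=\mathcal M-1=\sum_{i,l}(\mathbf g_i\mathbf g_l-\delta_{il})M_{il}$, where $M_{il}=\sum_ja_{ji}a_{jl}\Pi_j$. Then $\mathbb E\Theta^2=2\sum_{i,l}M_{il}^2$.

Let $u(\mathbf g)$ be a vector-valued polynomial of degree at most $2p$. Two integrations by parts give
$$
\mathbb E\langle u,\Theta u\rangle=2\sum_j\mathbb E\langle\partial_{a_j}u,\Pi_j\partial_{a_j}u\rangle+2\sum_{i,l}\mathbb E\langle\partial_i\partial_lu,M_{il}u\rangle .
$$
The first sum is nonnegative. Expansion in Hermite polynomials gives $\sum_{i,l}\mathbb E\|\partial_i\partial_lu\|^2\le(2p)^2\mathbb E\|u\|^2$. Cauchy–Schwarz therefore yields
$$
\mathbb E\langle u,\Theta u\rangle\ge-2\sqrt2\,p\kappa\,\mathbb E\|u\|^2\ge-\tfrac{\vartheta}{6}\,\mathbb E\|u\|^2 .
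$$
Apply this to each column of $(1-\Theta/\Gamma)^p$ and add. We obtain
$$
\mathbb E\operatorname{tr}\pi(\Theta)\ge0,\qquad \pi(s)=(s+\vartheta/6)(1-s/\Gamma)^{2p}.
$$
Since $\mathbb E\mathcal M=1$ forces $\Gamma\ge1$, we have
$$
\pi(s)\le\begin{cases}-\frac{\vartheta}{2}e^{4p\vartheta/(3\Gamma)},&s\le-\vartheta,\\ 2\Gamma e^{p\vartheta/(3\Gamma)},&-\vartheta<s\le\Gamma,\\ 2\Gamma(s/\Gamma)^{2p+1},&s>\Gamma.\end{cases}
$$
Eigenvalues in the last two ranges contribute at most $4D\Gamma e^{p\vartheta/(3\Gamma)}$ to the expected trace. The expected number in the first range is therefore at most $8D\Gamma\vartheta^{-1}e^{-p\vartheta/\Gamma}$. ∎

## IV. Results

### A. The square-root law

**Theorem.** *Fix a dimension $d$, a dispersive unitary kernel $U$, input filters with $S>0$, and $\beta>0$, as in Section II. There are $c_0,C,\sigma_0>0$ such that the following holds for $0<\sigma<\sigma_0$ and all $N\ge\sigma^{-\beta}$, with $\nu=\sqrt{P/2}$ and $\varepsilon=\nu^{c_0}$.*

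**(a) Relaxation.** *For every $n\ge0$,*
$$
\sum_xg_n(x)\le\nu^{-C}e^{-(1-\varepsilon)\nu n}.
$$
*Almost surely there is exactly one trajectory $(Z_n^*)_{n\in\mathbb Z}$ defined for all times, and by (4) all trajectories approach it at this rate.*

**(b) Ongoing activity.** *The Gaussian field (10) satisfies $\|Z^*_{n+1}-W_n\|_{L^2}\le\varepsilon\sqrt\nu$. In particular, the root mean square activity is $(P/2)^{1/4}$, up to a relative error $\varepsilon$.*

**(c) Lyapunov spectrum.** *The Lyapunov exponents $\lambda_1\ge\dots\ge\lambda_{2N^d}$ along $Z^*$ satisfy*
$$
|\lambda_1+\nu|\le\varepsilon\nu,\qquad \frac1{2N^d}\sum_i|\lambda_i+\nu|\le\varepsilon\nu .
$$

**(d) Probes.** *Let $(s_n)_{n\in\mathbb Z}$ be deterministic, with $\sup_n\|s_n\|<\infty$. Let $R$ and $R^{\rm lin}$ be the solutions, started from zero in the infinite past, of*
$$
R_{n+1}=\phi'(UZ_n^*+I_n)(UR_n+s_n),\qquad R^{\rm lin}_{n+1}=e^{-\nu}(UR_n^{\rm lin}+s_n).
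$$
*Then $\sup_n\|R_n-R_n^{\rm lin}\|_{\rm rms}\le\varepsilon\sup_n\|R_n^{\rm lin}\|$.*

**(e) Attenuation.** *For every site $x$,*
$$
\sum_{n\ge0}g_n(x)\le\nu^{-C}e^{-(1-\varepsilon)\nu|x|/v}.
$$

Part (c) shows that the rate in (a) is asymptotically sharp. In (d), $R$ is the first-order response to adding $s$ to the input. For the probe $s_n=e^{in\theta}\delta_0$,
$$
R_n^{\rm lin}=e^{in\theta}\,\mathscr F^{-1}\Big[\frac1{e^{i\theta}/\gamma_{\rm eff}-\tilde U}\Big],\qquad \gamma_{\rm eff}=e^{-\sqrt{P/2}},
$$
where $\mathscr F$ is the Fourier transform. This is the response formula proposed in [3] for a constant background. Part (d) establishes it for a fluctuating background and identifies the effective slope.

To prove the theorem, we first construct one nearly Gaussian trajectory. We show that its activity damps every perturbation, including those that depend on the input. By (8) it then attracts every other trajectory. The resulting estimate is uniform in the initial state, so it can be repeated over independent stretches of input.

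We use the following scales:
$$
K_1=\lfloor\nu^{-\beta/4}\rfloor,\quad \eta=K_1^{-a/4},\quad K=\lfloor\eta^{-1/(100d)}\rfloor,\quad h=K^{a/10},\quad T=\lfloor h/\nu\rfloor .
$$
The times $K_1$ and $K$ are averaging windows, and $T$ is about $h$ relaxation times. They satisfy
$$
K^4\le K_1\le\sqrt N,\qquad K^{-a/2}=h^{-5},\qquad h^{20}\le K,\qquad K^{100d}\le\eta^{-1}\le\nu^{-1/32}.
$$
Moreover, $h$ grows as a positive power of $1/\nu$. We put $\varepsilon_1=h^{-1/2}$ and choose $c_0$ so that $\varepsilon\ge h^{-1/3}$.

### B. A reference trajectory

Let $\hat X$ solve (3) with $\hat X_0=W_0$.

**Lemma 4.** *For $0\le n\le T$, the layer $\hat X_n$ is a $C\sqrt{h\nu}$-Lipschitz function of the noise $\xi$, and*
$$
\|\hat X_n-W_n\|_{L^2}\le\eta\sqrt\nu,\qquad \|\hat X_n\|_{L^8}\le C\sqrt{h\nu}.
$$

*Proof.* Since (3) does not increase distances, a square-summable change $\Delta\xi$ in the noise changes $\hat X_n$ by at most
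$$
\|\Delta W_0\|+\sum_{j=1}^T\|\Delta I_j\|\le C\sigma(\nu^{-1/2}+T^{1/2})\|\Delta\xi\|\le C\sqrt{h\nu}\,\|\Delta\xi\| .
$$

We next add two correctors to $W$, as in the method of averaging. The first removes the nonresonant part of the input, by Gordin's decomposition [17]:
$$
Y_n=-\sigma\sum_{0\le i<j\le m}U^{i-j}F_j\xi_{n-i},\qquad I_n=\sigma F\xi_n+Y_n-UY_{n-1}.
$$
The second removes $H$:
$$
V_n=-\sum_{j=1}^{K_1}\Big(1-\frac{j-1}{K_1}\Big)U^jH(W_{n-j}).
$$
It satisfies
$$
V_{n+1}-UV_n=-UH(W_n)+\mathcal A_n,\qquad \mathcal A_n=\frac1{K_1}\sum_{j=1}^{K_1}U^{j+1}H(W_{n-j}).
$$
Lemma 2 gives $\|\mathcal A_n\|_{L^2}\le C\eta^2\nu^{3/2}$. Also $\|Y_n\|_{L^2}\le C\nu$ and $\|V_n\|_{L^2}\le CK_1\nu^{3/2}\le C\nu$. Both correctors are Gaussian polynomials of degree at most three, so their $L^8$ norms are also $O(\nu)$.

For $W'=W+Y+V$, substitution gives
$$
W'_{n+1}-U\phi(W'_n)-I_{n+1}=U\big[\psi(W'_n)-(1-r)W_n-H(W_n)\big]+\mathcal A_n .
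$$
By (6), $|\psi(z)-\psi(z')|\le C(|z|^2+|z'|^2)|z-z'|$. Together with (10) and (11), this bounds the bracket by $C\nu^2$ in $L^2$. So $W'$ solves (3) up to an error $C\eta^2\nu^{3/2}$ per step.

Since distances do not increase, these errors at most add. Hence
$$
\|\hat X_n-W_n\|_{L^2}\le C\nu+CT\eta^2\nu^{3/2}\le\eta\sqrt\nu .
$$
The $L^8$ bound now follows from (5), applied to $|\hat X_n(0)|$. ∎

### C. Every perturbation is damped

For a layer $w$, define the damping averaged along free waves:
$$
M(w)=\frac1K\sum_{n=0}^{K-1}U^{-n}Q(U^nw)U^n .
$$

**Lemma 5.** *Suppose also that $N\le\nu^{-2}$. With probability at least $1-e^{-h^2}$, the following hold together. For $0\le t\le T$,*
$$
\|\hat X_t\|_\infty\le h^2\sqrt\nu,\qquad \|I_t\|_\infty\le h^2\nu . \tag{12}
$$
*For $0\le t\le T-K$ and $0\le n\le K$,*
$$
\|\hat X_{t+n}-U^n\hat X_t\|_\infty\le\nu^{9/10},\qquad M(\hat X_t)\ge(1-C/h)\nu . \tag{13}
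$$

*Proof.* Put $q(w,u)=\langle u,M(w)u\rangle^{1/2}$. By (7), this is a seminorm in $w$. By (7) and Lemma 1,
$$
q(w,u)\le Ch^{-5}\|w\|\,\|u\| .
$$
Fix a cube $\mathcal C\subset\Lambda$ of side $L=K^4$. Let $f(w)$ and $f^+(w)$ be the minimum and maximum of $q(w,u)$ over unit vectors supported in $\mathcal C$. Both functions are $Ch^{-5}$-Lipschitz, and $|f(w)-f(w')|\le f^+(w-w')$.

For a unit vector $u$, the numbers $|U^nu(x)|^2/K$ form a probability distribution on the pairs $(n,x)$. Jensen's inequality, followed by Cauchy–Schwarz, gives for every integer $\ell\ge1$
$$
f^+(w)^{2\ell}\le\frac1K\sum_{n=0}^{K-1}\sum_x\Big(\tfrac32|U^nw(x)|^2\Big)^\ell\sum_{y\in\mathcal C}|U^n(x-y)|^2 . \tag{14}
$$

*Step 1: the Gaussian field.* Let $\mathcal M$ be the compression of $M(W_t)/\nu$ to layers supported in $\mathcal C$. By (7), it has the form required in Lemma 3, with $D=2L^d$ and mean $1$. Lemma 2, with $u_n=U^nu$, allows $\kappa=Ch^{-5}$.

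From (14), $\mathbb Ef^+(W_t)^{2\ell}\le L^d(C\ell\nu)^\ell$. Taking $\ell=\lceil\log K\rceil$ gives $\mathbb Ef^+(W_t)\le C\sqrt{\nu\log K}$. In law, $W_t$ is the image of a standard Gaussian vector under a linear map of norm at most $C\sqrt\nu$. For $p=\lfloor h^3\rfloor$, (5) therefore gives
$$
\|f^+(W_t)\|_{L^{4p+2}}\le C\sqrt\nu\,\big(\sqrt{\log K}+h^{-5}\sqrt p\big).
$$
As $\|\mathcal M\|=f^+(W_t)^2/\nu$, we may take $\Gamma=C\log K$. Lemma 3 applies with $\vartheta=1/h$, and its probability bound is less than $1/h$. Thus
$$
\mathbb Ef(W_t)\ge(1-2/h)\sqrt\nu .
$$

*Step 2: the nonlinear field.* Use (14) with $\ell=1$, translation invariance and Lemma 4:
$$
\mathbb Ef^+(\hat X_t-W_t)\le CL^{d/2}\eta\sqrt\nu\le\sqrt\nu/h .
$$
Hence $\mathbb Ef(\hat X_t)\ge(1-3/h)\sqrt\nu$. By Lemma 4, $f(\hat X_t)$ is a $Ch^{-9/2}\sqrt\nu$-Lipschitz function of the noise. So (5) gives
$$
f(\hat X_t)\ge(1-4/h)\sqrt\nu \tag{15}
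$$
except with probability $2e^{-ch^7}$.

Also by (5), the bounds (12) fail at a given site and time with probability at most $Ce^{-ch^3}$. There are at most $\nu^{-C}$ choices of site, cube and time. Thus (12) and (15) hold for all of them with probability at least $1-e^{-h^2}$. We work on this event.

*Step 3: comparison with free waves.* By (3),
$$
\hat X_{t+n}-U^n\hat X_t=\sum_{j=0}^{n-1}\big[U^{n-j-1}I_{t+j+1}-U^{n-j}\psi(\hat X_{t+j})\big].
$$
Its maximum norm is at most $CK^{d+1}h^2\nu\le\nu^{9/10}$. In particular, $\|Q(U^n\hat X_t)\|\le Ch^4\nu$.

*Step 4: from cubes to the whole layer.* We use a form of the IMS localization argument from Schrödinger operator theory. The map
$$
\mathcal Tu=\big(L^{-d/2}\mathbf 1_{\mathcal C+z}\,u\big)_{z\in\Lambda}
$$
is an isometry that commutes with operators acting site by site. Its commutator with translation by $y$ has norm at most $C\sqrt{|y|/L}$. Summing against $|U(y)|$ and telescoping gives
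$$
\|\mathcal TU^n-U^n\mathcal T\|\le CnL^{-1/2}\le C/K\qquad(0\le n\le K).
$$
Apply (15) to each component of $\mathcal Tu$, and move $\mathcal T$ past $U^n$:
$$
(1-4/h)\sqrt\nu\,\|u\|\le\Big(\sum_zq\big(\hat X_t,(\mathcal Tu)_z\big)^2\Big)^{1/2}\le q(\hat X_t,u)+\frac{Ch^2\sqrt\nu}{K}\|u\| .
$$
Since $K\ge h^3$, this proves (13). ∎

The next lemma converts averaged damping into contraction. It allows the actual damping to be large, as it is for a trajectory far from $\hat X$.

**Lemma 6.** *Work on the event of Lemma 5, and let $0\le t\le T-K$ and $0<\alpha\le2$. Suppose that symmetric operators $0\le B_n\le1$ satisfy*
$$
2B_n-B_n^2\ge\alpha\,Q(U^n\hat X_t)-\nu^{5/4}\qquad(0\le n<K).
$$
*Then $\|U(1-B_{K-1})\cdots U(1-B_0)\|\le e^{-(\alpha/2-C/h)\nu K}$.*

*Proof.* Let $\|u_0\|=1$ and $u_{n+1}=U(1-B_n)u_n$. The loss of squared norm is
$$
\mathcal L=1-\|u_K\|^2=\sum_n\langle u_n,(2B_n-B_n^2)u_n\rangle\ge\sum_n\|B_nu_n\|^2 .
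$$
It suffices to show $\mathcal L\ge(\alpha-C/h)\nu K$, so we may assume $\mathcal L\le2\nu K$. Then
$$
\|u_n-U^nu_0\|\le\sum_j\|B_ju_j\|\le\sqrt{K\mathcal L}\le K\sqrt{2\nu}.
$$
Insert the hypothesis in the formula for $\mathcal L$, and replace $u_n$ by $U^nu_0$. By (13),
$$
\mathcal L\ge\alpha K\langle u_0,M(\hat X_t)u_0\rangle-CK^2h^4\nu^{3/2}-K\nu^{5/4}\ge(\alpha-C/h)\nu K .\qquad∎
$$

### D. Relaxation from every initial state

We prove (a) in three steps.

*Step 1: layers with $N\le\nu^{-2}$, up to time $T$.* Work on the event of Lemma 5. Take any $Z_0\in\mathbb D$, with corresponding solution $X_n$ of (3). By (8), the difference $X_n-\hat X_n$ evolves through the operators $U(1-B(\hat X_n,X_n))$.

By (7), (8) and (12), we have $B(\hat X_n,X_n)\ge cQ(\hat X_n)$. By (12) and (13),
$$
\|Q(\hat X_{t+n})-Q(U^n\hat X_t)\|\le Ch^2\nu^{7/5}\qquad(0\le n\le K).
$$
As $2B-B^2\ge B$, Lemma 6 applies on each block of $K$ steps, with a fixed $\alpha>0$. The initial distance is at most $C\nu^{-d}$. Hence, for a suitable $T_0\le C\nu^{-1}\log(1/\nu)$,
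$$
\|X_n-\hat X_n\|\le\nu\qquad(T_0\le n\le T).
$$

On a block starting at $t\ge T_0$, now take $B_n=B(X_{t+n})$. By (6), (12) and (13),
$$
2B_n-B_n^2=2Q(U^n\hat X_t)+O(h^2\nu^{7/5}).
$$
Lemma 6 thus applies again, this time with $\alpha=2$. The operator $UJ_{0,n}U^{-1}$ is the product of the contractions $U(1-B(X_j))$. Using $\nu n\le h$, we get
$$
\max_{Z_0\in\mathbb D}\|J_{0,n}\|\le e^{-(1-C/h)\nu(n-T_0-K)}\le\nu^{-C}e^{-\nu n}\qquad(n\le T).
$$
Outside the event of Lemma 5 the norm is at most $1$. Since $e^{-h^2/2}\le e^{-\nu n}$, it follows that
$$
g_n(x)\le\nu^{-C}e^{-\nu n}\qquad(n\le T,\ x\in\Lambda). \tag{16}
$$

*Step 2: larger layers.* Suppose $N>N'=\lfloor\nu^{-2}\rfloor$. Copy the noise and the initial state from a centered cube of side $N'$ onto a layer of side $N'$. Lift both trajectories periodically to $\mathbb Z^d$. Their inputs and initial states agree for $|x|\le N'/3$, so induction gives
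$$
|Z_n(x)-Z_n'(x)|\le2C_U^n\,e^{\mu(|x|-N'/3)}\qquad(x\in\mathbb Z^d).
$$
Since $T=o(N')$, the slopes $\phi'$ in the two networks differ by at most $e^{-cN'}$ for $|x|\le N'/4$ and $n\le T$.

Expand $J_{0,n}(x,0)$ as a sum over lattice paths starting at $0$. In either network, the paths that leave the ball of radius $N'/4$ contribute at most $C_U^ne^{-\mu N'/4}$. The other paths are common to both networks, and their total contributions differ by at most $nC_U^ne^{-cN'}$. These errors are uniform in the initial state and much smaller than $e^{-h}$. Thus (16) holds for all $N\ge\sigma^{-\beta}$.

Sum (16) over $|x|\le\nu^{-2}$, and use (9) for the remaining sites. This gives
$$
\|g_n\|_1\le\nu^{-C}e^{-\nu n}\qquad(n\le T). \tag{17}
$$

*Step 3: all times.* The matrix $G_{0,T-m}$ depends only on the $\xi_j$ with $j<T-m$, whereas $G_{T,T+n}$ depends only on those with $j\ge T-m$. They are therefore independent. Bound the $m$ intervening steps by $|U|^m$. The chain rule and Minkowski's inequality give
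$$
\|g_{T+n}\|_1\le\|g_n\|_1\,C_U^m\,\|g_{T-m}\|_1\le e^{-(1-\varepsilon_1)\nu T}\|g_n\|_1 ,
$$
because $\varepsilon_1\nu T\sim\sqrt h$ exceeds any fixed multiple of $\log(1/\nu)$. Iterating and using (17), we obtain
$$
\|g_n\|_1\le\nu^{-C}e^{-(1-\varepsilon_1)\nu n}\qquad(n\ge0). \tag{18}
$$

The images of $\mathbb D$ under evolution from time $t-n$ to time $t$ are nested nonempty compact sets. By (4) and (18), they shrink almost surely to one point $Z_t^*$. This point is a function of $(\xi_j)_{j<t}$ that commutes with translations in space and time. This proves (a).

### E. Ongoing activity and the Lyapunov spectrum

Write $X_n^*=UZ_n^*+I_n$. The sequence $\phi(\hat X_{n-1})$, $n\ge1$, is a trajectory of (1). By (4) and (17), its difference from $Z^*$ at time $T$ is at most $e^{-ch}$ in $L^2$. Since that difference is bounded, the same holds in $L^8$ with a smaller $c$. Lemma 4 and the joint stationarity of $(X^*,W)$ now give, for all $n$,
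$$
\|X_n^*-W_n\|_{L^2}\le2\eta\sqrt\nu,\qquad \|X_n^*\|_{L^8}\le C\sqrt{h\nu}. \tag{19}
$$
Also $\|Z^*_{n+1}-X_n^*\|_{L^2}=\|\psi(X_n^*)\|_{L^2}\le C(h\nu)^{3/2}$. This proves (b).

Let $J^*$ be the Jacobian along $Z^*$. Its one-step factors form a stationary ergodic sequence, and their logarithmic norms and those of their inverses are integrable. By the multiplicative ergodic theorem [18], the Lyapunov exponents exist and are deterministic. The largest is $\lim n^{-1}\mathbb E\log\|J^*_{0,n}\|$, and their sum is $\mathbb E\log|\det J^*_{0,1}|$.

Since $\mathbb E\|J^*_{0,n}\|\le N^d\|g_n\|_1$, (18) and Jensen's inequality give
$$
\lambda_1\le-(1-\varepsilon_1)\nu .
$$
On the other hand, $\det\phi'(z)=(1+|z|^2)^{-2}$. Therefore (19) gives
$$
\frac1{2N^d}\sum_i\lambda_i=-\mathbb E\log\big(1+|X_0^*(0)|^2\big)=-\nu+O(\eta\nu).
$$
The top exponent is at least this average, so $|\lambda_1+\nu|\le\varepsilon_1\nu$. The numbers $-(1-\varepsilon_1)\nu-\lambda_i$ are nonnegative and have average at most $2\varepsilon_1\nu$. Hence the average of $|\lambda_i+\nu|$ is at most $3\varepsilon_1\nu$. This proves (c).

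### F. Response to a probe

If a random layer $\Xi$ depends only on $(\xi_j)_{j<t}$, then for $n\ge t$
$$
\|J^*_{t,n}\Xi\|_{\rm rms}\le\min\big(1,\nu^{-C}e^{-\nu(n-t)/2}\big)\|\Xi\|_{\rm rms}. \tag{20}
$$
The bound by $1$ is contraction, and it suffices when $n<t+m$. Otherwise, bound $J^*_{t,n}$ entrywise by $G_{t+m,n}|U|^m$, which is independent of $\Xi$. Condition on $\Xi$, and apply Minkowski's inequality, Young's inequality and (18).

In particular, the series $R_n=\sum_{j<n}J^*_{j+1,n}\phi'(X_j^*)s_j$ converges and is bounded in mean square. Normalize $\sup_n\|R_n^{\rm lin}\|=1$. Subtracting the two recurrences in (d) gives
$$
R_n-R_n^{\rm lin}=\sum_{j<n}J^*_{j+1,n}E_ju_j,\qquad E_j=\phi'(X_j^*)-e^{-\nu},\quad u_j=e^\nu R^{\rm lin}_{j+1}. \tag{21}
$$
The layers $u_j$ are deterministic and have norm at most $2$.

Interpolation in (19) gives $\|X_j^*-W_j\|_{L^4}\le C(\eta h)^{1/3}\sqrt\nu$. With (6), this yields
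$$
\|E_j+Q(W_j)-\nu\|_{L^2}\le h^{-5}\nu,\qquad \|E_j\|_{L^4}+\|B(X_j^*)\|_{L^4}\le Ch\nu . \tag{22}
$$

Split the sum (21) into blocks $t-K\le j<t$, for $t=n,n-K,n-2K,\dots$. Each block equals $J^*_{t,n}\Xi_t$, where
$$
\Xi_t=\sum_{j=t-K}^{t-1}J^*_{j+1,t}E_ju_j .
$$
Inside $\Xi_t$, use the identity
$$
J^*_{j+1,t}=U^{t-j-1}-\sum_{i=j+1}^{t-1}J^*_{i+1,t}B(X_i^*)U^{i-j}.
$$
By Lemma 2 and (22), the terms containing $U^{t-j-1}$ contribute at most $CK\nu h^{-5}$ to $\|\Xi_t\|_{\rm rms}$. There are at most $K^2$ other terms. By the inequalities of Hölder and Young, each contributes at most
$$
\|B(X_i^*)\|_{L^4}\,\|U^{i-j}\|_1\,\|E_j\|_{L^4}\,\|u_j\|\le CK^dh^2\nu^2 .
$$
Thus $\|\Xi_t\|_{\rm rms}\le CK\nu h^{-5}$.

The factors in (20), summed over the blocks, total at most $C\log(1/\nu)/(\nu K)$. Therefore
$$
\|R_n-R_n^{\rm lin}\|_{\rm rms}\le Ch^{-5}\log(1/\nu)\le\varepsilon,
$$
which proves (d).

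### G. Attenuation with distance

Lift any trajectory periodically to $\mathbb Z^d$. For small $b\in\mathbb R^d$, the operator $e^{b\cdot x}Ue^{-b\cdot x}$ on $\ell^2(\mathbb Z^d)$ has norm
$$
\sup_k|\tilde U(k+ib)|\le e^{v|b|+C|b|^2}.
$$
The weight $e^{b\cdot x}$ commutes with $\phi'$. Choose $b$ parallel to $y$, with $|b|=\sqrt\nu$. The $(y,0)$ entry of the lifted $n$-step Jacobian then has norm at most
$$
\exp\big(-\sqrt\nu\,|y|+n(v\sqrt\nu+C\nu)\big).
$$
The entry $J_{0,n}(x,0)$ is the sum of these entries over $y\equiv x\pmod N$, and all such $y$ satisfy $|y|\ge|x|$.

Let $n_0=(1-\varepsilon_1)|x|/v$. For $n\le n_0$, the last display is at most $e^{-\varepsilon_1\sqrt\nu|y|/2}\le e^{-2\nu|y|/v}$. Hence
$$
\sum_{n\le n_0}g_n(x)\le e^{-\nu|x|/v}\sum_{y\in\mathbb Z^d}(1+|y|/v)e^{-\nu|y|/v}\le\nu^{-C}e^{-\nu|x|/v}.
$$
By (18), the terms with $n>n_0$ total at most $\nu^{-C}e^{-(1-\varepsilon_1)^2\nu|x|/v}$. This proves (e) and completes the proof of the theorem. ∎

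### H. Real orthogonal networks

The theorem also holds, with the same $\nu$, when $\phi=\tanh$, the layer and kernels are real, and the $\xi_n(x)$ are standard real Gaussians. The other assumptions are unchanged, and there are now $N^d$ Lyapunov exponents.

In this case $B(z)=\tanh^2z$. Take $Q(z)=z^2$ and $H(z)=z^3/3-\nu z$. The statements about $B$ in (6), and equations (8) and (11), remain valid. The function $Q$ is a square with Gaussian mean $\nu$, as required in Lemma 5. The functions $Q-\nu$ and $H$ are Wick polynomials of degrees two and three, as required in Lemma 2. Finally, the mean Lyapunov exponent is $\mathbb E\log\phi'(X_0^*(0))$, and $\log\phi'(z)=-z^2+O(z^4)$. The rest of the proof is identical.

## V. Conclusions

A resonant tone of amplitude $I$ gives a critical network an activity of order $I^{1/3}$ and a relaxation time of order $I^{-2/3}$ [3]. Weak broadband Gaussian input gives different exponents. In the setting of Section II, the activity is asymptotically $(P/2)^{1/4}\propto\sigma^{1/2}$ and the relaxation time is $\tau=\sqrt{2/P}\propto\sigma^{-1}$. A probe packet of group velocity $c_g$ loses a factor $e$ in amplitude over a distance $|c_g|\tau$. The dimension, the kernel and the input spectrum enter $\tau$ only through $P$.

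Dispersion is what makes a single effective slope correct. It forces every perturbation to sample many values of the ongoing activity well within one relaxation time. Since backpropagation uses the transposed Jacobian, the same $\tau$ sets the long-time decay rate of gradients. A unitary kernel thus leaves a finite gradient horizon, whose length is fixed by the input.

Several questions remain open. We have not treated non-Gaussian inputs, inputs with $P=0$, or mixtures of noise and tones. Part (c) allows a small fraction of exponents to lie well below $-\nu$. At distances much larger than $v\tau$, we have proved only the upper bound (e).

## References

1. I. Nauhaus, L. Busse, M. Carandini and D. L. Ringach, Stimulus contrast modulates functional connectivity in visual cortex, Nat. Neurosci. **12**, 70 (2009).
2. M. O. Magnasco, Input-driven circuit reconfiguration in critical recurrent neural networks, arXiv:2405.15036.
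3. A. Chandra and M. O. Magnasco, On the dynamics of convolutional recurrent neural networks near their critical point, arXiv:2405.13854.
4. M. O. Magnasco, Convolutional unitary or orthogonal recurrent neural networks, arXiv:2302.07396.
5. V. M. Eguíluz, M. Ospeck, Y. Choe, A. J. Hudspeth and M. O. Magnasco, Essential nonlinearities in hearing, Phys. Rev. Lett. **84**, 5232 (2000).
6. L. Molgedey, J. Schuchhardt and H. G. Schuster, Suppressing chaos in neural networks by noise, Phys. Rev. Lett. **69**, 3717 (1992).
7. G. Mato, F. Rigatuso and G. Torroba, Dynamics of random recurrent neural networks: colored noise and sublinear activations, arXiv:2610.31575.
8. D. G. Clark, Linear equivalence of nonlinear recurrent neural networks, arXiv:2604.23489; Lyapunov spectrum of random neural networks, arXiv:2610.12426.
9. J. Pennington, S. S. Schoenholz and S. Ganguli, Resurrecting the sigmoid in deep learning through dynamical isometry: theory and practice, arXiv:1711.04735.
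10. N. M. Mayer, Echo state condition at the critical point, Entropy **19**, 3 (2017).
11. B. Gess and P. Tsatsoulis, Lyapunov exponents and synchronisation by noise for systems of SPDEs, arXiv:2207.09820.
12. S. B. Kuksin, Weakly nonlinear stochastic CGL equations, arXiv:1106.1158; S. Kuksin and A. Maiocchi, Resonant averaging for small solutions of stochastic NLS equations, arXiv:1311.6793.
13. R. Grande and Z. Hani, Rigorous derivation of damped-driven wave turbulence theory, arXiv:2407.10711.
14. S. Janson, *Gaussian Hilbert Spaces* (Cambridge University Press, 1997); M. Ledoux, *The Concentration of Measure Phenomenon* (AMS, 2001).
15. E. M. Stein, *Harmonic Analysis* (Princeton University Press, 1993), Chapter VIII, §1.
16. R. I. Oliveira, The lower tail of random quadratic forms with applications to ordinary least squares, Probab. Theory Relat. Fields **166**, 1175 (2016); J. A. Tropp, Comparison theorems for the minimum eigenvalue of a random positive-semidefinite matrix, arXiv:2501.16578.
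17. M. I. Gordin, The central limit theorem for stationary processes, Dokl. Akad. Nauk SSSR **188**, 739 (1969).
18. L. Arnold, *Random Dynamical Systems* (Springer, 1998), Chapter 3.
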